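# The viscosity dependence of pressure convection-diffusion preconditioning for enclosed planar flows

Claude

*Autonomous unpublished manuscript*

GMRES with the pressure convection-diffusion preconditioner has long been observed to solve the steady Oseen equations in about $\nu^{-1/2}$ steps, where $\nu$ is the viscosity. We prove this law for a fixed enclosed wind $b$ in a convex polygon. We assume stable continuous-pressure elements, exact inner solves and quasi-uniform meshes of size $h\le c\nu$. After an initial delay, the residual bound decreases at a rate independent of $\nu$, $h$ and $b$. The delay is $O(\nu^{-1/2})$ if $b$ is Lipschitz and $1/|b|$ is integrable, and $O(\nu^{-1/2}\log^2(1/\nu))$ for every $b\in W^{3,1}$. If the wind contains a circular vortex, right-preconditioned GMRES can stagnate on fine meshes for a multiple of $\nu^{-1/2}$ steps, so the exponent is sharp.

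# Contents

1. Introduction
2. Preliminaries
3. Convergence analysis
4. Applications
5. Conclusions

# 1 Introduction

Each Picard step for the steady Navier-Stokes equations requires the solution of an Oseen problem

$$-\nu\Delta u+b\cdot\nabla u+\nabla p=f,\qquad \operatorname{div}u=0\quad\text{in }\Omega, \tag{1.1}$$

which we consider with $u$ prescribed on $\partial\Omega$. A stable mixed method turns (1.1) into a linear system with matrix $K$. Two standard preconditioners are $P_L$, applied on the left, and $P_R$, applied on the right:

$$K=\begin{pmatrix}F&B^t\\ B&0\end{pmatrix},\qquad P_L=\begin{pmatrix}F&0\\ B&-P_2\end{pmatrix},\qquad P_R=\begin{pmatrix}F&B^t\\ 0&-P_2\end{pmatrix}. \tag{1.2}$$

Here $P_2$ approximates $S=BF^{-1}B^t$. The *pressure convection-diffusion* (PCD) choice [13], [23] is

$$P_2^{-1}=M_p^{-1}F_pA_p^{-1}, \tag{1.3}$$

where $M_p$, $F_p$ and $A_p$ are the mass, convection-diffusion and Laplace matrices on the pressure space, with natural boundary conditions.

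Loghin and Wathen [18] showed, using [17], that (1.2), (1.3) give eigenvalue bounds independent of the mesh. They tested four versions of GMRES:

- left preconditioning in the $l_2$- or the $H$-inner product;
- right preconditioning in the $l_2$- or the $H^{-1}$-inner product.

Here $H$ is the matrix of the squared norm $\nu\|\nabla u\|_{L^2}^2+\|p\|_{L^2}^2$. The iteration counts were insensitive to the mesh and to the inner product, and their growth was reported as $O(\nu^{-1/2})$. Loghin and Wathen pointed out that their field-of-values bound could not account for this dependence on $\nu$.

The present work supplies a bound that does. Let $\Omega$ be a convex polygon, and let $b$ be a fixed divergence-free field tangential to $\partial\Omega$. Take continuous-pressure elements with inf-sup constant $\beta$ on quasi-uniform meshes, and apply (1.2), (1.3) exactly. For every $\theta$ with

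$$\theta_*:=\max\{2^{-1/2},\,1-\beta^2\}<\theta<1, \tag{1.4}$$

all four versions of GMRES satisfy

$$\|\mathbf r^k\|\le\theta^{\,k-CN}\|\mathbf r^0\|\qquad\text{whenever }h\le c\nu \tag{1.5}$$

(Theorem 10). For Lipschitz $b$ we may take $N$ equal to

$$N_b(\nu):=\frac1{\sqrt\nu}\int_\Omega\frac{dx}{|b|+\sqrt\nu}, \tag{1.6}$$

which is $O(\nu^{-1/2})$ when $1/|b|$ is integrable. For $b\in W^{3,1}$ we may take $N=\nu^{-1/2}\log^2(1/\nu)$, with no condition on the zeros of $b$. This allows stationary walls, corner eddies and stagnant regions. In the other direction, a smooth circular vortex in the wind forces a multiple of $\nu^{-1/2}$ right-preconditioned steps in the worst case on sufficiently fine meshes (Theorem 13).

The exponent has a simple explanation. PCD fails on functions that vary slowly along streamlines and are not damped by diffusion. Such functions cannot oscillate across streamlines on scales below $\sqrt\nu$, so about $\nu^{-1/2}$ of them are independent. The no-slip condition causes a further error on many more modes. That error is not small, but apart from corner effects its norm is close to $2^{-1/2}$ at worst, which suffices.

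The picture of a cluster with a growing number of outliers is due to Elman, Silvester and Wathen [7], who supported it by a combination of analysis and computation. Further eigenvalue bounds for PCD are in [6], [21]. The closest rigorous work is that of Blechta [1], [2], who studied PCD through the stability of GMRES under compact perturbations. Field-of-values analyses of block preconditioners require a scaling [15], [18] or a small skew-symmetric part [4]. To our knowledge, none of these works gives the growth of the number of outliers or the exponent $1/2$. Counting outliers by a Weyl law has been used for the Helmholtz equation in [19].

Section 2 fixes the setting and recalls a GMRES inequality. Section 3 proves (1.5), and section 4 proves the lower bound.

# 2 Preliminaries

## 2.1 Definitions and standard results

Throughout, $\Omega\subset\mathbb R^2$ is a bounded convex polygon and $0<\nu\le1/2$. For functions, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$, and $L_0^2$ is the mean-zero subspace. We put $\mathcal V=(H^2\cap H_0^1)^2$. The constants $c,C$ may depend on $\Omega$, $b$, the finite element family and, once it is fixed, $\theta$. They never depend on $\nu$, $h$ or $k$.

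**Definition 1** *An enclosed wind is a Lipschitz vector field $b$ on $\overline\Omega$ with $\operatorname{div}b=0$ and zero normal component on $\partial\Omega$.*

We fix such a wind. The form $(b\cdot\nabla w,v)$ is then skew-symmetric on $H^1$. Write

$$a_\nu(w,v)=\nu(\nabla w,\nabla v)+(b\cdot\nabla w,v),\qquad \mathcal L_\nu v=-\nu\Delta v-b\cdot\nabla v,$$

$$E_\nu(v)^2=\nu^2\|\Delta v\|^2+\|b\cdot\nabla v\|^2 .$$

Thus $a_\nu(w,v)=(w,\mathcal L_\nu v)$ for $w\in(H_0^1)^2$ and $v\in\mathcal V$. For $r\in L_0^2$ we use the norms

$$\|r\|_{-1}=\sup_{0\ne\chi\in H^1\cap L_0^2}\frac{(r,\chi)}{\|\nabla\chi\|},\qquad \|r\|_{(\nu)}=\|r\|_{-1}+\nu\|r\| .$$

On a convex polygon, the Dirichlet and Neumann Poisson problems are $H^2$-regular [11]. In particular $\|v\|_{H^2}\le C\|\Delta v\|$ on $\mathcal V$, and $\mathcal L_\nu:\mathcal V\to(L^2)^2$ is bijective. The Stokes problem with force in $L^2$ has its solution in $\mathcal V\times H^1$ [14]. If $\mathbb P$ is the orthogonal projection onto the complement of $\nabla H^1$, then

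$$\|v\|_{H^2}\le C\|\mathbb P\Delta v\|\qquad(v\in\mathcal V,\ \operatorname{div}v=0). \tag{2.1}$$

Let $V_h\subset(H_0^1)^2$ and $Q_h\subset H^1\cap L_0^2$ be standard finite element spaces of fixed degree on quasi-uniform meshes, with

$$\sup_{0\ne v\in V_h}\frac{(\chi,\operatorname{div}v)}{\|\nabla v\|}\ge\beta\|\chi\|\qquad(\chi\in Q_h) \tag{2.2}$$

for some $\beta>0$ independent of $h$. Taylor-Hood and MINI elements are examples. We use nodal bases, so both mass matrices are spectrally equivalent to $h^2I$.

The following approximation properties are standard [10]. The $L^2$-projection $\Pi_h$ onto $Q_h$ satisfies $\|\chi-\Pi_h\chi\|\le Ch\|\nabla\chi\|$ on $H^1\cap L_0^2$. The Ritz projection $v_h$ of $v\in\mathcal V$ satisfies

$$\|v-v_h\|+h\|\nabla(v-v_h)\|\le Ch^2\|v\|_{H^2}. \tag{2.3}$$

The same estimate holds for the Ritz projection of $H^2\cap L_0^2$ onto $Q_h$. If $\operatorname{div}v=0$, it also holds for the Stokes projection $v_h$, for which $\Pi_h\operatorname{div}v_h=0$. For either choice of $v_h$ and $h\le\nu$, it follows that

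$$|a_\nu(w,v-v_h)|\le Ch\nu\|\nabla w\|\,\|v\|_{H^2}\qquad(w\in(H_0^1)^2). \tag{2.4}$$

We shall often *impose* a subspace condition on a function that depends linearly on a variable $r$. This restricts $r$ to a subspace of no larger codimension.

## 2.2 The preconditioned Schur complement

Given $r\in Q_h$, define $q_h,p_h\in Q_h$ and $u_h\in V_h$ by

$$(\nabla q_h,\nabla\chi)=(r,\chi),\qquad(p_h,\chi)=a_\nu(q_h,\chi),\qquad a_\nu(u_h,v)=(p_h,\operatorname{div}v) \tag{2.5}$$

for all $\chi\in Q_h$ and $v\in V_h$. Set

$$D_hr=p_h=\nu r+\Pi_h(b\cdot\nabla q_h),\qquad S_hp_h=\Pi_h\operatorname{div}u_h,\qquad T_h=S_hD_h .$$

As usual for enclosed flow, pressure vectors represent mean-zero functions and pressure residuals annihilate constants. Identifying operators with their matrices, we have

$$SP_2^{-1}=M_pT_hM_p^{-1},\qquad P_2^{-1}S=D_hT_hD_h^{-1}. \tag{2.6}$$

For $r\in L_0^2$, let $q,p,u$ be the continuous counterparts. That is, $q$ is the mean-zero Neumann solution of $-\Delta q=r$, $p=\nu r+b\cdot\nabla q$, and $u\in(H_0^1)^2$ satisfies $a_\nu(u,v)=(p,\operatorname{div}v)$ on $(H_0^1)^2$. Put $Tr=\operatorname{div}u$.

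We have $\|\nabla q\|=\|r\|_{-1}$. For $r\in Q_h$, the function $q_h$ is the Ritz projection of $q$. For $w\in(H_0^1)^2$ and $\chi\in H^1\cap L_0^2$,

$$(\Pi_h\operatorname{div}w-r,\chi)=(\operatorname{div}w,\Pi_h\chi-\chi)-(w+\nabla q,\nabla\chi),$$

and therefore

$$\|\Pi_h\operatorname{div}w-r\|_{-1}\le\|w+\nabla q\|+Ch\|\nabla w\|. \tag{2.7}$$

**Lemma 1** *We have $\nu\|\nabla u_h\|\le\|p_h\|\le C\|r\|_{(\nu)}$, and likewise for $u,p$. In the $L^2$ operator norm,*

$$\|D_h\|\le C,\qquad\|D_h^{-1}\|\le C\nu^{-2},\qquad\|S_h\|+\|S_h^{-1}\|\le C\nu^{-1}.$$

**Proof** Test (2.5) with $u_h$, and use $\|\operatorname{div}u_h\|\le\|\nabla u_h\|$ and $\|\nabla q_h\|\le\|r\|_{-1}$. This gives the first statement and the bounds on $D_h$ and $S_h$. The continuous case is identical.

Next, $\nu\|\nabla q_h\|^2=(p_h,q_h)$ gives $\|\nabla q_h\|\le C\nu^{-1}\|p_h\|$, and hence $\nu\|r\|\le C\nu^{-1}\|p_h\|$. Finally, (2.2) gives $\|p_h\|^2\le C\|\nabla u_h\|^2=C\nu^{-1}(p_h,S_hp_h)$. $\square$

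## 2.3 Clusters and GMRES convergence

Let $\mathcal P_k$ be the set of polynomials $\varphi$ of degree at most $k$ with $\varphi(0)=1$. Singular values $\sigma_j$ are listed in decreasing order and continued by zero. Moret's inequality ([20], in the form of [2, Lemma 4.3]) states that, for an invertible operator $A$ on a finite-dimensional inner product space and any scalar $\alpha$,

$$\min_{\varphi\in\mathcal P_k}\|\varphi(A)g\|\le\|g\|\prod_{j=1}^k\sigma_j(I-\alpha A^{-1}). \tag{2.8}$$

**Lemma 2** *Let $0<\theta<1$ and $\alpha=1-\theta^2$. Suppose that $\|Ar-r\|\le\theta\|r\|$ on a subspace $W$ of codimension $n$. Then, for all $k$,*

$$\prod_{j=1}^k\sigma_j(I-\alpha A^{-1})\le G\,\theta^k,\qquad G=\prod_{j=1}^n\frac{1+\sigma_j(A^{-1})}{\theta}.$$

**Proof** Expanding the squares gives

$$\|s-\alpha r\|^2-\theta^2\|s\|^2=\alpha\big(\|s-r\|^2-\theta^2\|r\|^2\big). \tag{2.9}$$

Taking $s=Ar$, we see that $I-\alpha A^{-1}$ has norm at most $\theta$ on $AW$. Its $j$th singular value is therefore at most $\theta$ for $j>n$. For every $j$ it is at most $1+\sigma_j(A^{-1})$. $\square$

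# 3 Convergence analysis

By (2.7), the preconditioner is accurate when $u_h$ is close to $-\nabla q$. We estimate $u_h+\nabla q$ by duality.

## 3.1 Some useful results

Write $\operatorname{curl}\phi=(\partial_2\phi,-\partial_1\phi)$ and

$$J(q,v)=(\nabla q,\nabla\operatorname{div}v-\Delta v)=\big(\nabla q,\operatorname{curl}(\partial_1v_2-\partial_2v_1)\big).$$

**Lemma 3** *For $r\in L_0^2$ and $v\in\mathcal V$,*

$$(u+\nabla q,\mathcal L_\nu v)=\nu J(q,v)-(\nabla q,v\cdot\nabla b), \tag{3.1}$$

$$|(\Delta v,b\cdot\nabla v)|\le\int_\Omega|\nabla b|\,|\nabla v|^2. \tag{3.2}$$

**Proof** Since $\operatorname{div}b=0$,

$$b\operatorname{div}v-b\cdot\nabla v+v\cdot\nabla b=\operatorname{curl}(b_1v_2-b_2v_1). \tag{3.3}$$

This field is orthogonal to $\nabla H^1$, because $b_1v_2-b_2v_1\in H_0^1$. Now

$$(u,\mathcal L_\nu v)=(p,\operatorname{div}v)=\nu(\nabla q,\nabla\operatorname{div}v)+(\nabla q,b\operatorname{div}v).$$

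Adding $(\nabla q,\mathcal L_\nu v)$ and using (3.3) gives (3.1).

As $b$ is tangential, $b\cdot\nabla v\in(H_0^1)^2$. Hence

$$-(\Delta v,b\cdot\nabla v)=\sum_i(\partial_iv,\partial_ib\cdot\nabla v)+\sum_i(\partial_iv,b\cdot\nabla\partial_iv).$$

The last sum vanishes by skew-symmetry, which proves (3.2). $\square$

The term $J$ in (3.1) comes from the walls. It is the weak form of the Stokes pressure of Liu, Liu and Pego [16]. On $C^3$ domains they bounded it with any constant above $2^{-1/2}$, up to lower-order terms. Such an estimate can fail at corners [5]. The next lemma is a substitute on polygons, at the cost of logarithmically many conditions.

**Lemma 4** *Let $0<\varepsilon<1$ and $0<\delta\le1/2$. There are subspaces of $H^2$ and of $\mathcal V$, each of codimension at most $C_\varepsilon\log(1/\delta)$, such that for $q$ and $v$ in them*

$$|J(q,v)|\le\Big((2^{-1/2}+\varepsilon)\|\nabla q\|+\delta\|\nabla^2q\|\Big)\|\Delta v\| .$$

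**Proof** First work in the half-plane $x_2>0$, with compactly supported $q,v\in H^2$ and $v=0$ on $x_2=0$. Integration by parts gives

$$J(q,v)=\int_{x_2=0}\partial_1q\,\partial_2v_1\,dx_1 .$$

Take the Fourier transform in $x_1$. Then $\partial_2\hat v_1(\xi,0)=-\int_0^\infty e^{-|\xi|x_2}\widehat{\Delta v_1}\,dx_2$. The Cauchy-Schwarz inequality and the one-dimensional trace inequality give

$$|\xi|\,|\partial_2\hat v_1(\xi,0)|^2\le\frac12\int_0^\infty|\widehat{\Delta v_1}|^2dx_2,\qquad|\xi|\,|\hat q(\xi,0)|^2\le\int_0^\infty\big(\xi^2|\hat q|^2+|\partial_2\hat q|^2\big)dx_2 .$$

Consequently, with norms over the half-plane,

$$|J(q,v)|\le2^{-1/2}\|\nabla q\|\,\|\Delta v\|. \tag{3.4}$$

We now localize. We may assume that $\delta$ is small in terms of $\Omega$. Let $d$ be the distance to the set of vertices and put $\rho=\delta+d$. Choose smooth functions with values in $[0,1]$ as follows.

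- The function $\kappa_0$ equals 1 for $d\le\delta$ and 0 for $d\ge2\delta$.
- For each side $\Gamma_i$, $\kappa_i=1-\kappa_0$ on $\Gamma_i$, and $\zeta_i=1$ near the support of $\kappa_i$.
- The $\zeta_i$ have disjoint supports, and the support of $\zeta_i$ meets no side other than $\Gamma_i$.
- All derivatives of order $j\le2$ are bounded by $C\rho^{-j}$.

Near a vertex, $\kappa_i$ and $\zeta_i$ can be taken as products of a fixed angular cutoff and a radial cutoff at scale $\delta$.

Since $J(\cdot,v)$ vanishes on $H_0^1$,

$$J(q,v)=J(\kappa_0q,v)+\sum_{i\ge1}J(\kappa_iq,\zeta_iv).$$

Extend each pair in the sum by zero to the half-plane determined by $\Gamma_i$. Using (3.4), the Cauchy-Schwarz inequality and the disjointness of the supports, we get

$$\begin{aligned}|J(q,v)|\le{}&C\delta\big(\|\nabla q/\rho\|+\|q/\rho^2\|\big)\|\Delta v\|\\&+2^{-1/2}\big(\|\nabla q\|+C\|q/\rho\|\big)\big(\|\Delta v\|+C\|\nabla v/\rho\|+C\|v/\rho^2\|\big).\end{aligned} \tag{3.5}$$

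For $0<\tau<1$, take the maximal dyadic squares whose diameter is at most $\tau$ times the minimum of $\rho$ on them. Their diameters are comparable to $\tau\rho$, so at most $C\tau^{-2}\log(1/\delta)$ of them meet $\Omega$. Their intersections with $\Omega$ are convex, and so have Poincaré constants bounded by their diameters [22].

If $f$ and $\nabla f$ have mean zero on each intersection, then

$$\|f/\rho\|\le C\tau\|\nabla f\|,\qquad\|f/\rho^2\|+\|\nabla f/\rho\|\le C\tau\|\nabla^2f\| .$$

Impose these conditions on $q$ and $v$, and choose $\tau$ small in (3.5). $\square$

The finite element method enters through two estimates.

**Lemma 5** *Let $h\le\nu$, $r\in Q_h$ and $v\in\mathcal V$. Then*

$$|(u-u_h,\mathcal L_\nu v)|\le C(h/\nu)\|r\|_{(\nu)}E_\nu(v), \tag{3.6}$$

$$\|T_hr-r\|\le(1-\beta^2)\|r\|+C\nu^{-1}\big(\|r\|_{-1}+h\|r\|\big). \tag{3.7}$$

**Proof** Write

$$p-p_h=b\cdot\nabla(q-q_h)+(I-\Pi_h)(b\cdot\nabla q_h).$$

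Both terms have $L^2$-norm at most $Ch\|r\|$, because $\|\nabla(q-q_h)\|\le Ch\|r\|$ and $\|b\cdot\nabla q\|_{H^1}\le C\|r\|$. Both also have $\|\cdot\|_{-1}$-norm at most $Ch^2\|r\|$. For the first term this follows from skew-symmetry and (2.3), and for the second from orthogonality to $Q_h$.

With $v_h$ the Ritz projection of $v$,

$$(u-u_h,\mathcal L_\nu v)=a_\nu(u-u_h,v-v_h)+(p-p_h,\operatorname{div}v)+(p-p_h,\operatorname{div}(v_h-v)).$$

By (2.4) and Lemma 1, the first term is bounded by $Ch\|r\|_{(\nu)}\|v\|_{H^2}$. The other two are bounded by $Ch^2\|r\|\,\|v\|_{H^2}$. This proves (3.6).

Next define $w_h\in V_h$ by $(\nabla w_h,\nabla y)=(r,\operatorname{div}y)$ for $y\in V_h$. The map $r\mapsto\Pi_h\operatorname{div}w_h$ is the Stokes Schur complement. It is symmetric with spectrum in $[\beta^2,1]$, so

$$\|\Pi_h\operatorname{div}w_h-r\|\le(1-\beta^2)\|r\| .$$

Let $z\in\mathcal V$ solve $-\Delta z=w_h$, and let $z_h$ be its Ritz projection. Then $\|w_h\|^2=(r,\operatorname{div}z_h)$, which gives $\|w_h\|\le C(\|r\|_{-1}+h\|r\|)$. Finally,

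$$a_\nu(u_h-w_h,y)=(\Pi_h(b\cdot\nabla q_h),\operatorname{div}y)+(w_h,b\cdot\nabla y)\qquad(y\in V_h).$$

The choice $y=u_h-w_h$ yields $\nu\|\nabla(u_h-w_h)\|\le C(\|r\|_{-1}+h\|r\|)$, and (3.7) follows. $\square$

## 3.2 Counting slow modes

We now count the directions in which the terms containing $\nabla b$ in Lemma 3 are significant. The method is a covering by balls of variable size, as in the phase-space eigenvalue estimates described in [8].

Write $b=\operatorname{curl}\psi$. By the extension theorem [24], we may take $\psi$ compactly supported in $W^{2,\infty}(\mathbb R^2)$, and also in $W^{4,1}(\mathbb R^2)$ when $b\in W^{3,1}(\Omega)^2$. This extends $b$ to the plane.

**Definition 2** *A scale for the viscosity $\nu$ is a 1-Lipschitz function $\ell:\mathbb R^2\to(0,1]$ such that*

$$m:=\frac{|b|}{\ell}+\frac{\nu}{\ell^2}\ge|\nabla b|\quad\text{almost everywhere.}$$

*Its cost is $n(\ell)=\nu^{-1/2}\int_\Omega m^{1/2}\ell^{-1}dx$.*

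**Lemma 6** *Let $\ell$ be a scale and $0<\varepsilon<1$. On a subspace of $\mathcal V$ of codimension at most $C_\varepsilon n(\ell)$,*

$$\|mv\|^2\le\varepsilon^2\big(\|b\cdot\nabla v\|^2+\nu\|m^{1/2}\nabla v\|^2\big), \tag{3.8}$$

$$\|mv\|\le\varepsilon\|\mathcal L_\nu v\|,\qquad E_\nu(v)\le(1+\varepsilon)\|\mathcal L_\nu v\|. \tag{3.9}$$

*The constant $C_\varepsilon$ does not depend on $\ell$.*

**Proof** Differentiation gives $\ell|\nabla m|\le3m$. Hence on the ball of radius $\ell(x)/10$ about $x$, both $\ell$ and $m$ stay within a factor 2 of their values at $x$.

Let $0<\tau\le10^{-3}$. Choose a maximal set of points $x_i\in\Omega$ for which the balls of radii $\tau\ell_i/3$ about them are disjoint, where $\ell_i=\ell(x_i)$. The concentric balls $\mathcal B_i$ of radii $\tau\ell_i$ cover $\Omega$. The overlap of the balls $10\mathcal B_i$ is bounded by an absolute constant, since intersecting ones have comparable radii. Put $m_i=m(x_i)$, and extend $v$ by zero.

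We claim that $C\ell_i(m_i/\nu)^{1/2}$ linear conditions on $v$ ensure

$$m_i^2\int_{\mathcal B_i}|v|^2\le C\tau^2\int_{10\mathcal B_i}\big(|b\cdot\nabla v|^2+\nu m_i|\nabla v|^2\big), \tag{3.10}$$

with $C$ absolute. Note that $\ell_i(m_i/\nu)^{1/2}\ge1$. Let $U=|b(x_i)|$.

If $U\le\nu/\ell_i$, then $m_i\ell_i^2\le2\nu$. Require $v$ to have mean zero on $\mathcal B_i$. Then (3.10) follows from the Poincaré inequality.

If $U>\nu/\ell_i$, then $m_i\ell_i\le2U$. Choose coordinates with $x_i=0$ and $b(0)=(U,0)$. On $10\mathcal B_i$ we have $|b-b(0)|\le40\tau U$. The map

$$y=\Phi(x)=\big(x_1,(\psi(x)-\psi(0))/U\big)$$

therefore satisfies $|D\Phi-I|\le1/25$ there. It is bi-Lipschitz, and

$$\Phi(\mathcal B_i)\subset(-2\tau\ell_i,2\tau\ell_i)^2\subset\Phi(10\mathcal B_i).$$

Cut this square into at most $5\ell_i(m_i/\nu)^{1/2}$ horizontal strips of width at most $\tau(\nu/m_i)^{1/2}$. Require $v\circ\Phi^{-1}$ to have mean zero on each strip. The Poincaré inequality for a rectangle bounds the integral of $|v|^2$ over a strip by that of

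$$C\tau^2\big(\ell_i^2|\partial_{y_1}v|^2+\nu m_i^{-1}|\partial_{y_2}v|^2\big).$$

Since $\partial_{y_1}v=b_1^{-1}\,b\cdot\nabla v$ and $b_1\ge U/2\ge m_i\ell_i/4$, we obtain (3.10).

We have $|\mathcal B_i\cap\Omega|\ge c\tau^2\ell_i^2$, so the total number of conditions is at most $C\tau^{-2}n(\ell)$. Put $X=\|mv\|$, $Y=\nu^{1/2}\|m^{1/2}\nabla v\|$ and $E=E_\nu(v)$. Summing (3.10) gives

$$X^2\le C\tau^2\big(\|b\cdot\nabla v\|^2+Y^2\big),$$

which is (3.8) for small $\tau$.

Integration by parts and the bound $\nu|\nabla m|\le3m(\nu m)^{1/2}$ give $Y^2\le XE+3XY$, so $Y^2\le2XE+9X^2$. For small $\tau$ it follows that $X\le C\tau E$ and $Y^2\le C\tau E^2$. By (3.2), $E^2\le\|\mathcal L_\nu v\|^2+2Y^2$. Decreasing $\tau$ further gives (3.9). $\square$

**Lemma 7** *(i) Every enclosed wind has a scale with $1\le m\le C$ and $n(\ell)\le CN_b(\nu)$.*

*(ii) If also $b\in W^{3,1}(\Omega)^2$, there is a scale with $n(\ell)\le C\nu^{-1/2}\log(1/\nu)$.*

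**Proof** (i) Let $L=2(1+\|b\|_\infty+\|\nabla b\|_\infty)$ and $\ell=(|b|+\sqrt\nu)/L$. With $t=|b|/(|b|+\sqrt\nu)$,

$$m=Lt+L^2(1-t)^2\in[\tfrac34L,\,2L^2].$$

All the assertions follow.

(ii) Since $W^{2,1}(\mathbb R^2)$ embeds in the bounded continuous functions, $b\in C^1$. Call a closed ball $\mathcal B$ of radius $t\le1$ *good* if

$$t\max_{\mathcal B}|\nabla b|\le\min_{\mathcal B}|b|+\nu/t .$$

Small balls are good, and any ball contained in a good ball is good. The largest radius $\ell(x)$ of a good ball centred at $x$ is therefore 1-Lipschitz, and it is a scale.

Where $\ell=1$, the integrand $m^{1/2}/\ell$ is bounded. Where $\ell(x)<1$, the largest good ball $\mathcal B$ satisfies the defining relation with equality. Since $\min_{\mathcal B}|b|\ge|b(x)|-\ell(x)\max_{\mathcal B}|\nabla b|$, we get $m(x)\le2\max_{\mathcal B}|\nabla b|$.

Let $\mathcal M$ be the Hardy-Littlewood maximal function of $|\nabla^3b|$. For almost every $x$,

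$$\max_{\mathcal B}|\nabla b|\le|\nabla b(x)|+\ell|\nabla^2b(x)|+C\ell^2\mathcal M(x). \tag{3.11}$$

Indeed, by the Sobolev and Poincaré inequalities, $\nabla b$ differs on $\mathcal B$ by at most $C\int_{\mathcal B}|\nabla^3b|$ from an affine function whose gradient is the mean of $\nabla^2b$. Summing the Poincaré inequality over concentric dyadic balls shows that this mean is within $C\ell\mathcal M(x)$ of $\nabla^2b(x)$ at Lebesgue points.

At least one of the three terms in (3.11) is at least $m/6$. We use $\ell m\ge|b|+\nu$ in the first case and $2m\ge|\nabla b|+\nu$ in the second. This gives, almost everywhere,

$$\frac{m^{1/2}}\ell\le C\left(1+\frac{|\nabla b|^{3/2}}{|b|+\nu}+\frac{|\nabla^2b|}{(|\nabla b|+\nu)^{1/2}}+\mathcal M^{1/2}\right). \tag{3.12}$$

The last term is integrable over $\Omega$ by the weak $(1,1)$ maximal inequality [24].

For the middle terms we use a known one-dimensional fact (cf. [9]). If $g\in W^{2,1}(\mathbb R)$ is supported in a bounded interval $I$, then for every $\delta>0$

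$$\int\frac{|g'|}{(|g|+\delta)^{1/2}}\le C\Big(|I|+\int|g''|\Big). \tag{3.13}$$

To see this, let $I'$ be a component of $\{g'\ne0\}$. There $g$ is monotone, and $g'$ vanishes at the endpoints. Hence $|g(I')|\le|I'|\int_{I'}|g''|$. The contribution of $I'$ to (3.13) is at most $C|g(I')|^{1/2}\le C(|I'|+\int_{I'}|g''|)$, and we sum over the components.

Apply (3.13) to the entries of $\nabla b$ along coordinate lines. By Fubini's theorem, the third term in (3.12) has bounded integral.

For the second term, let $f$ be a component of $b$ on a coordinate line. A primitive of $f'/(|f|+\nu)$ is $\operatorname{sgn}(f)\log(1+|f|/\nu)$. Integration by parts gives

$$\int\frac{f'}{(|f'|+\delta)^{1/2}}\,\frac{f'}{|f|+\nu}\le\log\Big(1+\frac{\|b\|_\infty}\nu\Big)\int\frac{|f''|}{(|f'|+\delta)^{1/2}} .$$

Use (3.13) with $g=f'$, let $\delta\to0$, and integrate over the lines. The second term in (3.12) thus has integral at most $C\log(1/\nu)$. $\square$

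## 3.3 Clustering

The wall term is controlled in $\|\cdot\|_{-1}$, whereas the mesh-scale error is controlled in $L^2$. We combine the two in the inner product norm

$$|||r|||^2=\|r\|_{-1}^2+\eta^2\nu^2\|r\|^2 .$$

For fixed $\eta$ it is equivalent to $\|\cdot\|_{(\nu)}$, uniformly in $\nu$.

**Theorem 8** *Let $\theta$ satisfy (1.4). There are $\eta,c,C>0$ with the following property. If $h\le c\nu$ and $\ell$ is any scale for $\nu$, then*

$$|||T_hr-r|||\le\theta\,|||r|||$$

*on a subspace of $Q_h$ of codimension at most $C(n(\ell)+\log(1/\nu))$.*

**Proof** Let $0<\eta<1$ and $h\le\eta^2\nu$. The constants in the estimates below are independent of $\eta$.

Given $r\in Q_h$, put $f=u_h+\nabla q$ and $v=\mathcal L_\nu^{-1}f$. Impose the conditions of Lemma 6 on $v$ and those of Lemma 4 on $q$ and $v$, with $\varepsilon=\eta$ and $\delta=\eta^2\nu$. By (3.1),

$$\|f\|^2=\nu J(q,v)-(\nabla q,v\cdot\nabla b)+(u_h-u,\mathcal L_\nu v).$$

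By (3.9), $E_\nu(v)\le(1+\eta)\|f\|$ and $\|v\cdot\nabla b\|\le\eta\|f\|$. Lemma 4 and (3.6) then give

$$\|f\|\le(2^{-1/2}+C\eta)\|r\|_{-1}+C\eta^2\nu\|r\| .$$

Hence, by (2.7) and Lemma 1,

$$\|T_hr-r\|_{-1}\le2^{-1/2}\|r\|_{-1}+C\eta\,|||r||| .$$

On the other hand, (3.7) gives

$$\eta\nu\|T_hr-r\|\le(1-\beta^2)\,\eta\nu\|r\|+C\eta\,|||r||| .$$

Thus $|||T_hr-r|||\le(\theta_*+C\eta)|||r|||$. Fix $\eta$ with $\theta_*+C\eta\le\theta$, and put $c=\eta^2$. The number of conditions is then as stated. $\square$

## 3.4 Convergence bounds

Fix $\theta$, $\eta$ and $c$ as in Theorem 8. If we estimated every $\sigma_j(T_h^{-1})$ in Lemma 2 by Lemma 1, we would lose a factor $\log(1/\nu)$. The next lemma avoids this loss by comparing different viscosities. Note that $N_b(\nu)\ge C^{-1}\nu^{-1/2}$, so $N_b(\nu)$ absorbs additive logarithms.

**Lemma 9** *Let $h\le c\nu$ and $\nu\le\mu\le1/2$, and put $\lambda=\mu/\nu$. On a subspace of $Q_h$ of codimension at most $C_1N_b(\mu)$,*

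$$\|r\|_{(\nu)}\le C\lambda^3\|T_hr\|_{(\nu)} .$$

*The constants do not depend on $\mu$.*

**Proof** Put $s=T_hr$. Lemma 6 and Theorem 8 will be used at viscosity $\mu$, with the scale of Lemma 7(i).

*Step 1: the velocity.* Let $v\in\mathcal V$ and $\pi\in H^1\cap L_0^2$ solve

$$\mathcal L_\nu v+\nabla\pi=u_h,\qquad\operatorname{div}v=0 .$$

Testing with $v$ gives $\nu\|\nabla v\|^2\le\|u_h\|\,\|v\|$. By (3.3),

$$(I-\mathbb P)(b\cdot\nabla v)=(I-\mathbb P)(v\cdot\nabla b).$$

Together with (3.2) and $\|\nabla v\|^2\le\|v\|\,\|\Delta v\|$, this gives $|(b\cdot\nabla v,\mathbb P\Delta v)|\le C\|v\|\,\|\Delta v\|$.

Testing the equation with $\mathbb P\Delta v$ and using (2.1) now bounds $\nu\|v\|_{H^2}$. Applying $I-\mathbb P$ bounds $\nabla\pi$, and the equation itself then bounds $b\cdot\nabla v$. The result is

$$\nu\|v\|_{H^2}+\|\nabla\pi\|+\|b\cdot\nabla v\|\le C(\|u_h\|+\|v\|). \tag{3.14}$$

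Impose (3.8) at viscosity $\mu$ on $v$. Then

$$\|v\|^2\le C\varepsilon^2\big(\|u_h\|^2+\|v\|^2+\lambda\|u_h\|\,\|v\|\big).$$

For a fixed small $\varepsilon$, the right-hand side of (3.14) is therefore at most $C\lambda\|u_h\|$.

Let $v_h$ be the Stokes projection of $v$. By (2.5), $a_\nu(u_h,v_h)=0$, so

$$\|u_h\|^2=a_\nu(u_h,v-v_h)-(\pi-\Pi_h\pi,\operatorname{div}u_h)-(\pi,s).$$

Write $X=\nu\|\nabla u_h\|$. From (2.4) and $h\le\nu$ we obtain $\|u_h\|\le C\lambda(X+\|s\|_{-1})$.

By (2.2), there is $w_h\in V_h$ with $\Pi_h\operatorname{div}w_h=s$ and $\|\nabla w_h\|\le\|s\|/\beta$. Using skew-symmetry,

$$X^2=\nu(p_h,s)=\nu a_\nu(u_h,w_h)\le C(X+\|u_h\|)\,\nu\|s\|\le C\lambda\big(X+\|s\|_{(\nu)}\big)\|s\|_{(\nu)} .$$

Hence $X\le C\lambda\|s\|_{(\nu)}$, and

$$\|u_h\|+\mu\|\nabla u_h\|\le C\lambda^2\|s\|_{(\nu)}. \tag{3.15}$$

*Step 2: the same pressure at viscosity $\mu$.* A tilde denotes the objects of section 2.2 formed with $\mu$ in place of $\nu$. Let $\tilde r=\tilde D_h^{-1}p_h$, with associated functions $\tilde q_h$ and $\tilde u_h$. The difference $e=\tilde u_h-u_h$ satisfies

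$$a_\mu(e,y)=-(\mu-\nu)(\nabla u_h,\nabla y)\qquad(y\in V_h).$$

Thus $\|\nabla e\|\le\|\nabla u_h\|$. Let $z=\mathcal L_\mu^{-1}e$, with Ritz projection $z_h$. Impose (3.9) on $z$, so that $E_\mu(z)\le2\|e\|$. Then

$$\|e\|^2=a_\mu(e,z-z_h)+(\mu-\nu)(u_h,\Delta z)\le C\big(h\|\nabla u_h\|+\|u_h\|\big)\|e\| .$$

So (3.15) also holds with $\tilde u_h$ in place of $u_h$. By (2.7) with $r=0$, this gives $\|\tilde T_h\tilde r\|_{(\mu)}\le C\lambda^2\|s\|_{(\nu)}$. Since $h\le c\mu$, we may impose the conditions of Theorem 8 on $\tilde r$. We conclude that

$$\|\tilde r\|_{(\mu)}\le C\lambda^2\|s\|_{(\nu)}. \tag{3.16}$$

*Step 3: return to viscosity $\nu$.* Since $q_h$ and $\tilde q_h$ produce the same $p_h$,

$$a_\nu(q_h-\tilde q_h,\chi)=(\mu-\nu)(\nabla\tilde q_h,\nabla\chi)\qquad(\chi\in Q_h).$$

Hence $\|\nabla q_h\|\le\lambda\|\nabla\tilde q_h\|\le\lambda\|\tilde r\|_{(\mu)}$. Also $\|p_h\|\le C\|\tilde r\|_{(\mu)}$ by Lemma 1. Finally,

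$$\nu\|r\|\le\|p_h\|+C\|\nabla q_h\|,\qquad\|r\|_{-1}\le\|\nabla q_h\|+Ch\|r\| .$$

Thus $\|r\|_{(\nu)}\le C\lambda\|\tilde r\|_{(\mu)}$, and (3.16) completes the proof. $\square$

We can now prove the main result.

**Theorem 10** *Let $\Omega$, the enclosed wind $b$ and the finite elements be as in section 2.1, and let $\theta$ satisfy (1.4). Let either*

*(i) $N=N_b(\nu)$, or*

*(ii) $b\in W^{3,1}(\Omega)^2$ and $N=\nu^{-1/2}\log^2(1/\nu)$.*

*There are $c,C>0$ such that, for $0<\nu\le1/2$ and $h\le c\nu$, unrestarted GMRES with the preconditioners (1.2), (1.3) satisfies*

$$\frac{\|\mathbf r^k\|_*}{\|\mathbf r^0\|_*}\le\theta^{\,k-CN}$$

*for every $k$ and every nonzero initial residual. Here GMRES minimizes $\|\cdot\|_*$. For $P_R$ this is the $l_2$- or $H^{-1}$-norm of the residual. For $P_L$ it is the $l_2$- or $H$-norm of the preconditioned residual.*

**Proof** Apply Lemma 2 to $T_h$ in the norm $|||\cdot|||$, with the subspace of Theorem 8. We first show that

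$$\log G\le CN. \tag{3.17}$$

Since $\eta\nu\|r\|\le|||r|||\le C\|r\|$, Lemma 1 gives $\sigma_1(T_h^{-1})\le C\nu^{-4}$. In case (ii), Lemma 7 gives $n\le C\nu^{-1/2}\log(1/\nu)$, and (3.17) follows.

In case (i) we have $n\le CN$. Given $j\ge1$, put $\lambda=(1+C_1N/j)^2$. From (1.6),

$$C_1N_b(\lambda\nu)\le C_1\lambda^{-1/2}N<j .$$

If $\lambda\nu\le1/2$, Lemma 9 gives $\sigma_j(T_h^{-1})\le C\lambda^3$. Otherwise $\sigma_j(T_h^{-1})\le C\nu^{-4}\le C\lambda^4$. In both cases

$$\sigma_j(T_h^{-1})\le C(1+N/j)^8 .$$

Since $\prod_{j\le n}(1+N/j)\le\binom{\lceil N\rceil+n}{n}\le2^{N+n+1}$, we obtain (3.17).

Passing to the $L^2$-norm costs a factor $C/\nu$, and every fixed power of $1/\nu$ is at most $e^{CN}$. So by (2.8), for each $g\in Q_h$ and each $k$ there is $\varphi\in\mathcal P_k$ with

$$\|\varphi(T_h)g\|\le e^{CN}\theta^k\|g\|. \tag{3.18}$$

It remains to treat the block matrices. With $Z_R=SP_2^{-1}$ and $Z_L=P_2^{-1}S$,

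$$KP_R^{-1}=\begin{pmatrix}I&0\\ BF^{-1}&Z_R\end{pmatrix},\qquad P_L^{-1}K=\begin{pmatrix}I&F^{-1}B^t\\ 0&Z_L\end{pmatrix}. \tag{3.19}$$

The polynomial $(1-t)\varphi(t)$, evaluated at these matrices, maps $(\mathbf r_1,\mathbf r_2)$ respectively to

$$\begin{pmatrix}0\\ \varphi(Z_R)\big[(I-Z_R)\mathbf r_2-BF^{-1}\mathbf r_1\big]\end{pmatrix},\qquad\begin{pmatrix}-F^{-1}B^t\\ I-Z_L\end{pmatrix}\varphi(Z_L)\mathbf r_2 .$$

In each case $\varphi$ acts on a single pressure vector. By (2.6), we may choose $\varphi$ for that vector from (3.18).

The other factors have norms bounded by fixed powers of $1/\nu$, independently of $h$. For $Z_R$, $Z_L$ and $D_h^{\pm1}$ this is Lemma 1. For $F^{-1}B^t$ and $(BF^{-1})^t$ it follows from the bound $\nu\|\nabla u_h\|\le\|p_h\|$, applied to the winds $b$ and $-b$. In the $l_2$-norm we also use the Poincaré inequality and the equivalence of both mass matrices to $h^2I$. These powers and the extra step are absorbed in $e^{CN}$. The minimization property of GMRES gives the result. $\square$

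The same estimate counts the outliers observed in [7].

**Corollary 11** *Under the hypotheses of Theorem 10, with suitable $c$ and $C$, at most $CN$ eigenvalues of $KP_R^{-1}$ or of $P_L^{-1}K$, counted with algebraic multiplicity, satisfy $|z-1|\ge\theta$.*

**Proof** By (2.6) and (3.19), it suffices to consider $T_h$. Choose $\theta_0\in(\theta_*,\theta)$ and put $\alpha=1-\theta_0^2$. The scalar case of (2.9) shows that, for $z\ne0$ with $|z-1|\ge\theta$,

$$|1-\alpha/z|^2=\theta_0^2+\alpha\,\frac{|z-1|^2-\theta_0^2}{|z|^2}\ge\theta_0^2+\alpha\,\frac{\theta^2-\theta_0^2}{(1+\theta)^2}=:\theta_1^2 .$$

Suppose there are $k$ such eigenvalues. Weyl's product inequality for $I-\alpha T_h^{-1}$, together with Lemma 2 and (3.17) for $\theta_0$, gives $\theta_1^k\le e^{CN}\theta_0^k$. Since $\theta_1>\theta_0$, the result follows. $\square$

**Remark 1** *If $h>c\nu$, then $\dim Q_h\le C\nu^{-2}$, and by (3.19) GMRES terminates within $\dim Q_h+1$ steps. For fixed $\nu$ the iteration count is therefore bounded over the whole mesh family. The condition $h\le c\nu$ is used to obtain the stated dependence on $\nu$.*

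# 4 Applications

Suppose that $b$ has finitely many zeros in $\overline\Omega$, and that $|b|$ is bounded below by a multiple of the distance to them. Then $1/|b|$ is integrable. By Theorem 10(i), for $h\le c\nu$ GMRES reaches a relative tolerance $\mathrm{tol}$ within

$$C\nu^{-1/2}+\frac{\log(1/\mathrm{tol})}{\log(1/\theta)}$$

steps. We now show that the first term cannot be improved in general.

## 4.1 Example: circular vortices

Write $x^\perp=(-x_2,x_1)$.

**Definition 3** *A wind contains a circular vortex if, after a translation, $b(x)=\omega(|x|)\,x^\perp$ on an annulus $\mathcal A=\{R_1<|x|<R_2\}$, where $R_1>0$, $\overline{\mathcal A}\subset\Omega$, and $\omega$ is smooth and has no zero on $[R_1,R_2]$.*

Nothing further is assumed outside $\mathcal A$. Put $\Lambda g=-\operatorname{div}(\omega^{-1}\nabla g)$. Inside the vortex, the preconditioned operator can be computed exactly.

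**Lemma 12** *If $g\in C_c^\infty(\mathcal A)$ is radial and has mean zero, then*

$$T(I+\nu^2\Lambda^2)g=\nu^2\Lambda^2g .$$

**Proof** The function $r=(I+\nu^2\Lambda^2)g$ is radial, has mean zero and is supported in $\mathcal A$. Integrating $-\Delta q=r$ radially gives a radial gradient supported in $\mathcal A$, and this is the gradient of the Neumann solution. Hence $b\cdot\nabla q=0$ and $p=\nu r$.

For a field $w=w_0(|x|)\,x$ supported in $\mathcal A$,

$$\Delta w=\nabla\operatorname{div}w,\qquad\operatorname{div}w^\perp=0,\qquad b\cdot\nabla w=\omega w^\perp,\qquad b\cdot\nabla w^\perp=-\omega w .$$

Take $w_1=\nu\omega^{-1}\nabla g$, $w_2=-\nu^2\omega^{-1}\nabla\Lambda g$ and $u=w_2+w_1^\perp$. Then

$$-\nu\Delta u+b\cdot\nabla u=-\nu^3\nabla\Lambda^2g+\nu^2(\nabla\Lambda g)^\perp+\omega w_2^\perp-\omega w_1=-\nu\nabla r .$$

As $u$ has compact support, it is the velocity defining $Tr$. Its divergence is $\nu^2\Lambda^2g$. $\square$

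We need an initial residual whose first $k$ Krylov vectors stay inside the vortex. The construction combines repeated averaging, as in Ehrenpreis cutoffs [12, Ch. 1], with the finite propagation method of [3].

**Theorem 13** *In the setting of section 2.1, let $b$ contain a circular vortex, and let $0<\varepsilon<1$. There is $c_\varepsilon>0$ with the following property. For each $\nu$ and all $h\le h_0(\nu,\varepsilon)$, there is a nonzero initial residual for which GMRES with $P_R$ in the $H^{-1}$-inner product satisfies*

$$\|\mathbf r^k\|_{H^{-1}}\ge(1-\varepsilon)\|\mathbf r^0\|_{H^{-1}}\qquad\text{for all }k\le c_\varepsilon\nu^{-1/2}.$$

*In the $l_2$-inner product the same holds with the factor $(1-\varepsilon)\operatorname{cond}(M_p)^{-1/2}$.*

**Proof** Only $\Lambda^2$ occurs in Lemma 12, so we may replace $\omega$ by $|\omega|$ in $\Lambda$. With Dirichlet conditions, $\Lambda$ is then positive and self-adjoint on $L^2(\mathcal A)$.

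Let $\chi$ be the mean-zero radial function on $\mathcal A$ with radial derivative $|\omega|/|x|$, extended by zero to $\Omega$. Then $\chi\ne0$, and $\operatorname{div}(|\omega|^{-1}\nabla\chi)=0$ inside $\mathcal A$. Choose a radial $g_0\in C_c^\infty(\mathcal A)$ of mean zero with

$$(g_0,\chi)>(1-\varepsilon)\|g_0\|\,\|\chi\| .$$

The function $w(t)=\cos(t\sqrt\Lambda)g_0$ solves a wave equation with smooth coefficients. By finite speed of propagation, there is $t_0>0$, independent of $\nu$, such that for $|t|\le t_0$ it is smooth, radial and supported in a fixed compact subset of $\mathcal A$. On this interval $(w(t),1)$ and $(w(t),\chi)$ have zero second derivative. They are even in $t$, so they are constant.

Put $c_\varepsilon=t_0/(4\sqrt3)$ and $k=\lfloor c_\varepsilon\nu^{-1/2}\rfloor$. Since GMRES residual norms do not increase, it suffices to treat this $k$, and we may assume $k\ge1$. With $\phi(s)=\sin s/s$, define

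$$g=\phi\big(\sqrt{3\nu\Lambda}\big)^{4k}g_0,\qquad r=(I+\nu^2\Lambda^2)^kg .$$

Since $\phi(s)=\frac12\int_{-1}^1e^{its}dt$, the function $g$ is an average of the $w(t)$ over $|t|\le4k\sqrt{3\nu}\le t_0$. Thus $g$ is a mean-zero radial function in $C_c^\infty(\mathcal A)$, and

$$(r,\chi)=(g,\chi)=(g_0,\chi).$$

We have $\phi(s)^2\le(1+s^2/3)^{-1}$ for real $s$. For $|s|<\pi$ this follows from the Laurent series of $1/\sin^2s$, whose coefficients are nonnegative. For $|s|\ge\pi$ it follows from $\sin^2s\le1$. Hence

$$(1+\nu^2\xi^2)\,\phi\big(\sqrt{3\nu\xi}\big)^4\le\frac{1+\nu^2\xi^2}{(1+\nu\xi)^2}\le1\qquad(\xi\ge0),$$

and the spectral theorem gives $\|r\|\le\|g_0\|$.

Repeated use of Lemma 12 gives

$$T^jr=(\nu^2\Lambda^2)^j(I+\nu^2\Lambda^2)^{k-j}g\qquad(1\le j\le k).$$

These functions are orthogonal to $\chi$. Therefore

$$\min_{\varphi\in\mathcal P_k}\|\varphi(T)r\|\ge\frac{(r,\chi)}{\|\chi\|}>(1-\varepsilon)\|r\|. \tag{4.1}$$

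They are also linearly independent. Indeed, a nonzero polynomial in $\Lambda$ acts on radial functions as an ordinary differential operator with nonvanishing leading coefficient. It cannot annihilate the nonzero compactly supported function $g$.

For fixed $\nu$, the operators $T_h\Pi_h$ are uniformly bounded by Lemma 1. They converge strongly to $T$ on $L_0^2$, by Céa's lemma applied to (2.5). Hence $T_h^j\Pi_hr\to T^jr$ for $0\le j\le k$. By linear independence, the distance from $\Pi_hr$ to the span of $T_h\Pi_hr,\dots,T_h^k\Pi_hr$ converges to the minimum in (4.1). For small $h$ it therefore exceeds $(1-\varepsilon)\|\Pi_hr\|$.

Take $\mathbf r^0=(0,M_p\Pi_hr)$. By (2.6) and (3.19), this distance is $\|\mathbf r^k\|_{H^{-1}}$. All Krylov vectors have zero velocity part, so the $l_2$ statement follows by comparing the two norms on the pressure block. $\square$

## 4.2 The sharp iteration count

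Let $k(\nu,h)$ be the least number of steps after which GMRES with $P_R$, in the $H^{-1}$-inner product, has reduced every initial residual by a fixed factor $\mathrm{tol}\in(0,1)$. Theorems 10 and 13 give the following.

**Corollary 14** *In the setting of section 2.1, suppose that $1/|b|\in L^1(\Omega)$ and that $b$ contains a circular vortex. Then, with constants depending also on $\mathrm{tol}$,*

$$c\,\nu^{-1/2}\le\liminf_{h\to0}k(\nu,h)\le\limsup_{h\to0}k(\nu,h)\le C\nu^{-1/2}.$$

*The same holds in the $l_2$-inner product if $\mathrm{tol}<\inf_h\operatorname{cond}(M_p)^{-1/2}$.*

For an example, take $\Omega=(-\pi/2,\pi/2)^2$ and $b=\operatorname{curl}\psi$ with

$$\psi=1-\tfrac12|x|^2+\zeta(|x|/R)\big(\cos x_1\cos x_2-1+\tfrac12|x|^2\big),$$

where $\zeta$ is smooth, vanishes on $[0,1]$ and equals 1 on $[2,\infty)$. For $|x|\le2R$ we have $\nabla\psi=-x+O(|x|^3)$, uniformly in $R$. For small $R$, the only zeros of $b$ are therefore the centre and the four corners, and all are nondegenerate. Near the centre the flow is a rigid rotation, so both hypotheses hold.

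# 5 Conclusions

For fixed enclosed winds in convex polygons and meshes with $h\le c\nu$, we have shown that the viscosity enters the PCD convergence bound only through an initial delay. The delay is $O(\nu^{-1/2})$ when $1/|b|$ is integrable, and at most two logarithmic factors larger for any wind in $W^{3,1}$. The bound holds for all four versions of GMRES tested in [18]. Circular vortices show that the exponent is sharp for right preconditioning.

We do not know whether the logarithms are necessary, or whether the lower bound holds for every nonzero wind. The constants depend on $b$, so the results do not determine the cost of a Picard iteration whose wind develops layers as $\nu\to0$. Large mesh Péclet numbers, inexact inner solves, inflow and outflow boundaries, and three-dimensional flows also lie outside the analysis.
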